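\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{pro}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{eg}{Example}
\newtheorem{defn}{Definition}
\newcommand{\Sym}{\mathcal{S}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\eps}{\varepsilon}
\newcommand{\He}{\mathrm{He}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\mass}{mass}
\DeclareMathOperator{\low}{low}
\DeclareMathOperator{\des}{des}

\begin{document}

\title{The Gain of the Semidefinite Programming Bound Over Sphere Packing for Kendall Tau Permutation Codes of Sublinear Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lim and Hagiwara used a coherent configuration to obtain a semidefinite programming (SDP) bound on permutation codes in the Kendall tau metric. For lengths $n\le 5$ they found that it often beats the Hamming bound. We ask how many errors $t$ a long code must correct before this advantage becomes substantial, and how large the advantage then is. For fixed $t$ and $n\to\infty$, we show that the SDP bound is asymptotically equal to the Hamming bound at distance $2t+1$, and to half of it at distance $2t+2$. For $t=o(n)$, the ratio of the two bounds is superpolynomial in $n$ exactly when $t/\sqrt n\to\infty$, and it then equals $(n/t)^{(2+o(1))t^2/n}$. In that range we obtain a superpolynomially improved upper bound on code sizes, and a proof that no dual feasible solution can improve the constant $2$.
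\end{abstract}

\section{Introduction}

In rank modulation, data is stored as an ordering of $n$ memory cells, and an error exchanges two cells of neighboring rank~\cite{JSB,BM}. Correcting $t$ errors calls for a permutation code with minimum Kendall tau distance $\delta\ge 2t+1$. The basic upper bound on the size of such a code is the Hamming (sphere packing) bound.

For $\delta<n$ this bound has been hard to improve. The Singleton bound of~\cite{BM} is trivial there, and the Plotkin bound of~\cite{WZYG} needs $\delta>n(n-1)/4$. For even $\delta$, the double ball bound of Buzaglo and Etzion~\cite{BE} gains a factor of at most $2$. Integer programming and eigenvalue methods give further savings for particular parameters~\cite{Abd,Abiad}. To our knowledge, no published bound gains an unbounded factor when $\delta=o(n)$.

Lim and Hagiwara~\cite{LH} carried Delsarte's method~\cite{Del} over to this metric, by means of a coherent configuration (CC). The outcome is a semidefinite program (SDP) with matrices of order $n!$, which they solved for $n\le5$. They left open how strong it is for larger $n$, and which dual solutions should be used when $\delta<n$.

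This note measures the factor by which their SDP beats the Hamming bound, for $t=o(n)$. If $t$ is fixed, the factor tends to $1$ for odd $\delta$ and to $2$ for even $\delta$. It is at most polynomial in $n$ if $t=O(\sqrt n)$. If $t/\sqrt n\to\infty$, it equals $(n/t)^{(2+o(1))t^2/n}$.

The dual solutions that achieve this gain are adapted from the second bound of McEliece, Rodemich, Rumsey and Welch (MRRW)~\cite{MRRW}. Most of our work goes into the converse, which must cover every dual solution. For binary codes, limits of Delsarte's method were studied by Samorodnitsky~\cite{Sam}. Sharp limits were recently obtained by \emph{mass concentration}, first for Euclidean sphere packing~\cite{OAI} and then by Salmon for binary codes~\cite{Sal1,Sal2}. We borrow their strategy of applying the maximum principle to a generating function. In the binary case that function is controlled by the product formula for Krawtchouk polynomials. The CC here is noncommutative, and we know of no such formula for it. Our replacement is a two-variable deformation of Zagier's operator~\cite{Zag}, which we estimate with a noncommutative martingale inequality~\cite{RX}.

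\section{Background}

\subsection{Optimal Code Sizes and the Hamming Bound}

Let $\Sym_n$ be the symmetric group, with identity $\id$ and adjacent transpositions $s_j=(j,j+1)$. The \textbf{length} $\ell(w)$ is the number of inversions of $w$, and the \textbf{Kendall tau metric} is $\dist(x,y)=\ell(x^{-1}y)$. Logarithms are natural.

\begin{defn}[Code size and Hamming bound]
Let $\mu(n,\delta)$ be the largest size of a subset of $\Sym_n$ whose distinct elements are at distance at least $\delta$. Let $V(n,t)=\#\{w:\ell(w)\le t\}$. For $\delta\in\{2t+1,2t+2\}$, the \textbf{Hamming bound} on $\mu(n,\delta)$ is $\mathrm{HB}(n,\delta)=n!/V(n,t)$.
\end{defn}

Throughout we abbreviate
\[
\eta=t/n,\qquad a=t^2/n .
\]
Permutations of length $k$ correspond to integer vectors $(v_2,\dots,v_n)$ with $0\le v_j<j$ and sum $k$. Their number therefore lies between $\binom{n-1}{k}$ and $\binom{n-2+k}{k}$, and $\binom{n-1}{t}\le V(n,t)\le\binom{n-1+t}{t}\le n^t$. For $1\le t\le n/4$ this gives
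\begin{equation}\label{eq:vol}
\log V(n,t)=\log\frac{n^t}{t!}+O(a)=t\log\frac e\eta+O(a+\log n).
\end{equation}

\subsection{The Length CC and the Group Algebra}

Identify an element $X=\sum_w X(w)\,w$ of the group algebra $\mathbb C\Sym_n$ with the matrix $(X(x^{-1}y))_{x,y}$. This respects products and adjoints. Write $X\succeq0$ if the matrix is positive semidefinite, and $J$ for an all-ones matrix.

Let $w_0$ be the longest permutation. The \textbf{length CC} of~\cite{LH} consists of the orbits on pairs of permutations under left translations and right translation by $w_0$. Its symmetrized adjacency matrices $\tilde A_1=I,\tilde A_2,\dots$ span the real elements $X$ with $X(w)=X(w^{-1})=X(w_0ww_0)$. The distance takes a single value $\delta_j$ on the support of $\tilde A_j$.

The normalized trace is $\tau(X)=X(\id)$. We use the operator norm $\|X\|$ and the norms $\|X\|_p=\tau((X^*X)^{p/2})^{1/p}$, which obey H\"older's inequality. Note that $\|X\|_2^2=\sum_w|X(w)|^2$. Regard $\Sym_k$ as the subgroup fixing $k+1,\dots,n$, and let $E_k$ delete all terms outside $\Sym_k$. This is the trace-preserving conditional expectation onto $\mathbb C\Sym_k$. It preserves positivity, does not increase norms, and satisfies $E_k(AXB)=AE_k(X)B$ for $A,B\in\mathbb C\Sym_k$.

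\begin{thm}[c.f.~\cite{RX}, Theorem 1]\label{thm:RX}
For $2\le p<\infty$ and $X\in\mathbb C\Sym_n$,
\[
\|X\|_p^2\le\|E_kX\|_p^2+(p-1)\|X-E_kX\|_p^2 .
\]
\end{thm}

\section{Semidefinite Programming (SDP) Bounds and Their Gain}

\begin{defn}[SDP bound and gain]
The \textbf{SDP bound} $b_1^*(n,\delta)$ of~\cite{LH} is the minimum of $b_1$, over real vectors $b$ such that $\sum_jb_j\tilde A_j-J\succeq0$, and $b_j\le0$ whenever $\delta_j\ge\delta$. Its \textbf{gain} is
\[
\Gamma(n,\delta)=\mathrm{HB}(n,\delta)/b_1^*(n,\delta).
\]
\end{defn}

It is shown in~\cite{LH} that $\mu(n,\delta)\le b_1^*(n,\delta)$. A different normalization is more convenient for us.

\begin{defn}[Admissible elements]
A real element $f\in\mathbb C\Sym_n$ is \textbf{$\delta$-admissible} if $f\succeq0$, $f(\id)=1$, and $f(w)\le0$ whenever $\ell(w)\ge\delta$. Let $\Lambda(n,\delta)$ be the maximum of $\sum_wf(w)$ over such $f$.
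\end{defn}

\begin{pro}\label{pro:basic}
The following hold.
\begin{itemize}
\item[i)] $b_1^*(n,\delta)=n!/\Lambda(n,\delta)$, so that $\Gamma(n,\delta)=\Lambda(n,\delta)/V(n,t)$.
\item[ii)] Let $K$ be a real matrix indexed by a nonempty set $T\subseteq\Sym_n$, with constant diagonal $K_0$. If $K-J\succeq0$, and $K_{x,y}\le0$ whenever $\dist(x,y)\ge\delta$, then $\Lambda(n,\delta)\ge\#T/K_0$.
\item[iii)] $V(n,t)\le\Lambda(n,2t+1)\le\Lambda(n,2t+2)\le2\Lambda(n,2t+1)$.
\item[iv)] If $f$ is $(2t+1)$-admissible, then $\sum_wf(w)\ge0$, and $|\tau(fX)|\le(2V(n,2t))^{1/q}\|X\|_q$ for all $X$ and all $q>1$.
\end{itemize}
\end{pro}

All proofs are in the appendix.

\begin{eg}
In $\Sym_3$ the element $\id+\frac12(s_1+s_2)$ is $2$-admissible, and its coefficients sum to $2$. Since $\Lambda(3,1)=1$, part iii) shows that it is optimal. Hence $b_1^*(3,2)=3$ and $\Gamma(3,2)=2$, in agreement with the computation in~\cite{LH}.
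\end{eg}

By iii) the gain is never below $1$. This leads to our question: \textbf{at what distance does the gain become large, and how fast does it then grow?}

We first construct good dual solutions. Products of $u$ distinct commuting adjacent transpositions have the same mutual distances as binary words of length $n-1$ and weight $u$. So we recall the Johnson scheme.

\begin{thm}[c.f.~\cite{Del,MRRW} and~\cite{KLS}, Sect.~9.5]\label{thm:John}
Let $u\le v/2$, and let $x=\#(I\cap I')$ for $u$-subsets $I,I'$ of a $v$-set. There are functions $Q_0=1,Q_1,\dots,Q_u$ of $x$, with $Q_j(u)=1$, that have the following properties.
\begin{itemize}
\item[i)] With $d_j=\binom vj-\binom v{j-1}$, the functions $\sqrt{d_j}\,Q_j$ form an orthonormal basis for the law of $x$ under independent uniform $I,I'$.
\item[ii)] The matrix $(g(\#(I\cap I')))_{I,I'}$ is positive semidefinite if and only if $g$ is a nonnegative combination of the $Q_j$.
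\item[iii)] For $j<u$ we have $xQ_j=\alpha_jQ_{j+1}+(u-\alpha_j-\gamma_j)Q_j+\gamma_jQ_{j-1}$, where
\[
\alpha_j=\frac{(u-j)(v-j+1)(v-u-j)}{(v-2j+1)(v-2j)},\qquad
\gamma_j=\frac{j(u-j+1)(v-u-j+1)}{(v-2j+2)(v-2j+1)} .
\]
\end{itemize}
\end{thm}

Take $v=n-1$. Let $\theta_{u,k}$ be the largest eigenvalue of the symmetric tridiagonal matrix indexed by $0\le j\le k$, with diagonal entries $u-\alpha_j-\gamma_j$ and off-diagonal entries $\sqrt{\alpha_j\gamma_{j+1}}$. The next bound transplants the MRRW construction to $\Sym_n$, in the spectral form of Barg and Nogin~\cite{BN}.

\begin{pro}\label{pro:John}
Let $t<u\le(n-1)/2$ and $0\le k<u$. If $\theta_{u,k}\ge u-t$, then
\[
\mu(n,2t+1)\le b_1^*(n,2t+1)\le n!\,(t+1)\binom{n-1}{k}\Big/\binom{n-u}{u}.
\]
\end{pro}

\section{Length CC: Sharp Estimates of the Gain}

Proposition~\ref{pro:John} draws on a single association scheme, and one might expect the full length CC to do much better. To rule this out for $t=o(n)$, we attach a polynomial to an arbitrary admissible element.

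Split $\{1,\dots,n\}$ into the shortest possible intervals that $w$ maps to themselves, and call the restrictions of $w$ its \textbf{blocks}. Let $c(w)$ be the number of blocks of length $2$, that is, of the form $s_js_{j+1}$ or $s_{j+1}s_j$. Define
\begin{equation}\label{eq:D}
D(z,\lambda)=\sum_{w\in\Sym_n}z^{\ell(w)-2c(w)}\Big(\frac{z^2+\lambda}{2}\Big)^{c(w)}\,w .
\end{equation}
Setting $\lambda=z^2$ gives Zagier's element $\sum_wz^{\ell(w)}w$, see~\cite{Zag}.

\begin{eg}
For $\Sym_3$ we have $D=\id+z(s_1+s_2)+\frac12(z^2+\lambda)(s_1s_2+s_2s_1)+z^3w_0$. The four terms are multiples of the four adjacency matrices of the length CC.
\end{eg}

Here is the intuition behind $\lambda$. For small arguments, $D$ resembles
\[
e^{-nz^2/2}\exp\Big(z\sum_js_j+\frac\lambda2\sum_j(s_js_{j+1}+s_{j+1}s_j)\Big),
\]
which is a scalar times a unitary when $z$ and $\lambda$ are both imaginary. With $\lambda=z^2$ and $z$ imaginary, the second term in the exponent is Hermitian, and its fluctuations would swamp the effect we want to measure. The following lemma is the rigorous statement that we use.

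\begin{lem}\label{lem:imag}
There are absolute constants $0<r_0\le1/2$ and $C_0$ with the following property. If $n\ge3$, $p\ge2$, and $y,\nu$ are real with $r=|y|+|\nu|\le r_0$, then
\[
\|D(iy,i\nu)\|_{2p}\le2\exp\Big(\frac{ny^2}{2}+C_0\,n(1+pr^2)(y^4+\nu^2)\Big).
\]
\end{lem}

For a $(2t+1)$-admissible $f$, put $F(z,\lambda)=\tau(fD(z,\lambda))$. Give $z$ weight $1$ and $\lambda$ weight $2$. For a polynomial $G$, let $\mass(G)$ be the sum of the absolute values of its coefficients. Let $\low(G)$ be the same sum over the monomials of weight at most $2t$.

The coefficient of $w$ in (\ref{eq:D}) is a convex combination of monomials of weight $\ell(w)$. Hence $F(1,1)=\sum_wf(w)\ge0$, and the coefficients of $F$ of weight above $2t$ are nonpositive. It follows that
\begin{equation}\label{eq:half}
\sum_wf(w)\le\mass(F)\le2\low(F).
\end{equation}
Lemma~\ref{lem:imag} bounds $F$ at small imaginary points. We will show that, if $\mass(F)$ is too large, this pushes more than half of the mass above weight $2t$, contrary to (\ref{eq:half}). The one-variable tool is as follows.

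\begin{lem}\label{lem:slit}
Let $0<m<n_1/2$ be real numbers, and put $\phi(m)=\frac m2\log\frac{2en_1}{m}$. For a polynomial $G(z)$ let
\[
B_m(G)=e^{\phi(m)}\max_{y\in\mathbb R,\ y^2\le2m/n_1}|G(iy)|\,e^{-n_1y^2/2}.
\]
Then for $|z|=\rho\in(0,1)$,
\[
|G(z)|\le\rho^m\exp\Big(\frac{m^2}{4n_1}(\rho^{-2}-\rho^2)\Big)\big(\mass(G)+B_m(G)\big).
\]
\end{lem}

The two lemmas yield an upper bound on the gain that matches Proposition~\ref{pro:John}. This is our main theorem.

\begin{thm}[Gain of the SDP bound]\label{thm:main}
For every $\eps>0$ there are $c,C>0$ such that, for all $1\le t\le cn$ and $\delta\in\{2t+1,2t+2\}$,
\[
n^{-C}\Big(\frac nt\Big)^{(2-\eps)t^2/n}\le\Gamma(n,\delta)\le n^{C}\Big(\frac nt\Big)^{(2+\eps)t^2/n}.
\]
\end{thm}

\begin{cor}\label{cor:thr}
Let $n\to\infty$, $1\le t=o(n)$ and $\delta\in\{2t+1,2t+2\}$. Then $\log\Gamma(n,\delta)/\log n\to\infty$ if and only if $t/\sqrt n\to\infty$. In that case
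\[
\mu(n,\delta)\le b_1^*(n,\delta)=\mathrm{HB}(n,\delta)\cdot(t/n)^{(2+o(1))t^2/n}.
\]
\end{cor}

For instance, at $t=\lfloor n^{3/4}\rfloor$ the gain is $n^{(1/2+o(1))\sqrt n}$. For $\sqrt n\ll t\ll n$ we also obtain an answer to the question in~\cite{LH} about which dual solutions to use: those of Proposition~\ref{pro:John} attain $\log\Gamma$ to leading order.

When $t$ is fixed, the factors $n^{\pm C}$ hide everything. A separate argument gives the exact asymptotics.

\begin{thm}[Fixed distance]\label{thm:fixed}
Fix $t\ge1$. As $n\to\infty$, we have $\Gamma(n,2t+1)\to1$ and $\Gamma(n,2t+2)\to2$.
\end{thm}

Thus at fixed distance, the SDP is asymptotically no stronger than packing balls, or the double balls of~\cite{BE}. The same limitation applies to any search over a subset of its dual solutions, including the linear program proposed in~\cite{LH}.

\section{Conclusion \& Future Directions}

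Among sublinear distances, the SDP bound of the length CC gains a superpolynomial factor over the Hamming bound exactly when $t/\sqrt n\to\infty$. The logarithm of the gain is then $(2+o(1))(t^2/n)\log(n/t)$.

Some questions remain. For $t\to\infty$ with $t=O(\sqrt n)$, we have shown only that the gain is at most polynomial, and it would be good to know how far Theorem~\ref{thm:fixed} extends. Our converse concerns the relaxation and constructs no codes, so $\mu(n,\delta)$ may be much smaller than $b_1^*(n,\delta)$. Constraints on triples of codewords are a natural place to look for such a gap.

\appendix

\subsubsection{Admissible elements}

\begin{proof}[Proof of Proposition~\ref{pro:basic}]
i) The all-ones vector is an eigenvector of any real symmetric element $b$, with eigenvalue $\sum_wb(w)$. So $b-J\succeq0$ if and only if $b\succeq0$ and $\sum_wb(w)\ge n!$. Averaging an admissible $f$ with $w_0fw_0$ preserves admissibility and the sum of coefficients, and puts it in the span of the $\tilde A_j$. Rescaling gives i).

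ii) Let $g=\sum_{x,y\in T}K_{x,y}\,x^{-1}y$. Since $K\succeq0$, this is a sum of elements $X^*X$, so $g\succeq0$. Also $g(\id)=K_0\#T$, $\sum_wg(w)\ge(\#T)^2$, and $g(w)\le0$ for $\ell(w)\ge\delta$. Take $f=g/g(\id)$.

iii) The first inequality is ii) with $T$ a ball and $K=J$, and the second is immediate. For the third, let $f$ be $(2t+2)$-admissible and put $f'(w)=(-1)^{\ell(w)}f(w)$. The matrix $f'$ is conjugate to $f$ by a diagonal sign matrix, so $f'\succeq0$ and $\sum_wf'(w)\ge0$. Then $(f+f')/2$ is $(2t+1)$-admissible, with sum at least $\frac12\sum_wf(w)$.

iv) Positivity gives $|f(w)|\le1$ and $\sum_wf(w)\ge0$. Together with the sign condition this gives
\[
\|f\|\le\sum_w|f(w)|\le2\sum_{\ell(w)\le2t}|f(w)|\le2V(n,2t).
\]
Let $q'$ be the exponent conjugate to $q$. Then $\tau(f^{q'})\le\|f\|^{q'-1}\tau(f)$ and $\tau(f)=1$, so $\|f\|_{q'}\le\|f\|^{1/q}$. Apply H\"older's inequality.
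\end{proof}

\subsubsection{Dual solutions from the Johnson scheme}

\begin{proof}[Proof of Proposition~\ref{pro:John}]
The tridiagonal matrix represents multiplication by $x$ in the basis $\sqrt{d_j}\,Q_j$, truncated to $j\le k$. Its off-diagonal entries are positive, so $\theta=\theta_{u,k}$ has a nonnegative unit eigenvector $(p_j)$. Put $P=\sum_{j\le k}p_j\sqrt{d_j}\,Q_j$. Then $(x-\theta)P$ is a nonnegative multiple of $Q_{k+1}$. Define
\[
K=(x-u+t+1)P^2=(\theta-u+t+1)P^2+P\cdot(x-\theta)P .
\]
Entrywise products of positive semidefinite matrices are positive semidefinite, so $K\succeq0$. The $Q_0$-coefficient of $K$ is its mean, which is $\theta-u+t+1\ge1$. Hence $K-J\succeq0$ by Theorem~\ref{thm:John}. Moreover $K\le0$ for $x\le u-t-1$. By Cauchy--Schwarz, the diagonal entry satisfies $K(u)\le(t+1)\sum_{j\le k}d_j=(t+1)\binom{n-1}k$.

There are $\binom{n-u}{u}$ sets $I\subseteq\{1,\dots,n-1\}$ of size $u$ with no two consecutive elements. For each of them, $w_I=\prod_{j\in I}s_j$ reverses exactly the pairs $\{j,j+1\}$ with $j\in I$. So $\dist(w_I,w_{I'})=2(u-x)$, which is at least $2t+1$ only if $x\le u-t-1$. Restrict $K$ to these sets and apply Proposition~\ref{pro:basic}~ii).
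\end{proof}

\subsubsection{Technical Lemma~\ref{lem:imag}}

We write $D$ as a product and apply Theorem~\ref{thm:RX} one factor at a time. Uniform smoothness is used in a similar way for products of independent random matrices in~\cite{HNTW}.

\begin{proof}[Proof of Lemma~\ref{lem:imag}]
Put $z=iy$, $\zeta=(-y^2+i\nu)/2$ and $\sigma=y^2+|\nu|$. Note that $|\zeta|\le\sigma\le r$ and $r^2\le2\sigma$. In this proof, $O(x)$ denotes an element whose operator norm is at most an absolute constant times $x$.

\emph{Factorization.} Let $D_k$ be the part of $D(iy,i\nu)$ supported on $\Sym_k$, with $D_0=D_1=1$. Sorting permutations by their last block gives
\[
D_k=D_{k-1}+\sum_{j=2}^kD_{k-j}M_{k,j},
\]
where $M_{k,j}$ is the weighted sum of all single blocks on $\{k-j+1,\dots,k\}$. With $s=s_{k-1}$ and $s'=s_{k-2}$,
\[
M_{k,2}=zs,\qquad M_{k,3}=\zeta(ss'+s's)+z^3ss's .
\]
A block on $j$ points has length $l\ge j-1$, and there are at most $\binom{j-2+l}{l}\le4^l$ such blocks of length $l$. So $\|M_{k,j}\|\le2(4|y|)^{j-1}$ for $j\ge4$, provided $r_0\le1/8$. Define $\beta_1=1$ and
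\begin{equation}\label{eq:beta}
\beta_k=1+\sum_{j=2}^k\beta_{k-1}^{-1}\cdots\beta_{k-j+1}^{-1}M_{k,j}.
\end{equation}
If the earlier factors have inverses of norm at most $2$, then (\ref{eq:beta}) gives $\beta_k=1+O(r)$. For small $r_0$ it follows that $\|\beta_k^{-1}\|\le2$ as well. By induction, all $\beta_k\in\mathbb C\Sym_k$ are well defined and $D_k=D_{k-1}\beta_k$. Every permutation in $M_{k,j}$ moves $k$, so $E_{k-1}\beta_k=1$.

\emph{Expansion of one factor.} Substituting $\beta_j^{-1}=1+O(r)$ into (\ref{eq:beta}) gives $\beta_k=1+zs_{k-1}+O(\sigma)$ for all $k\ge2$. Now let $k\ge3$ and $E=E_{k-1}$. Then $\beta_{k-1}^{-1}=1-zs'+O(\sigma)$. Substituting again, and using $\zeta-z^2=-\bar\zeta$, we get
\[
\beta_k=1+K+R,\qquad K=iys+\zeta ss'-\bar\zeta s's,\qquad R=O(r\sigma).
\]
Here $K^*=-K$, $K=O(r)$ and $EK=0$, and hence also $ER=0$. Since $2\,\mathrm{Re}(iy\bar\zeta)=2\,\mathrm{Re}(-iy\zeta)=y\nu$, multiplying out gives
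\[
KK^*=y^2+y\nu(ss's+s')+O(\sigma^2).
\]
Let $Q=\beta_k(1+y\nu s)\beta_k^*$, which is positive semidefinite. Using $|y\nu|\le r\sigma$ and $r^2\sigma\le2\sigma^2$, we obtain
\begin{equation}\label{eq:Q}
Q=(1+y^2)(1+y\nu s')+Z+O(\sigma^2),\qquad Z=R+R^*+y\nu(ss's+s).
\end{equation}
Both $s$ and $ss's$ move $k$, so $EZ=0$. Also $Z=O(r\sigma)$ and $1+y\nu s'\succeq1/2$. Therefore (\ref{eq:Q}) gives, for an absolute constant $C$,
\begin{equation}\label{eq:EQ}
0\preceq EQ\preceq(1+y^2+C\sigma^2)(1+y\nu s'),\qquad\|Q-EQ\|\le Cr\sigma .
\end{equation}

\emph{Iteration.} Put $P_k=D_k(1+y\nu s_{k-1})D_k^*$ for $k\ge2$. Then $D_kD_k^*\preceq2P_k$, so $\|D_k\|_{2p}^2\le2\|P_k\|_p$. For $k\ge3$ we have $P_k=D_{k-1}QD_{k-1}^*$ and $EP_k=D_{k-1}(EQ)D_{k-1}^*$. By (\ref{eq:EQ}) and H\"older's inequality,
\[
\|EP_k\|_p\le(1+y^2+C\sigma^2)\|P_{k-1}\|_p,\qquad
\|P_k-EP_k\|_p\le2Cr\sigma\|P_{k-1}\|_p .
\]
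Theorem~\ref{thm:RX} now yields
\[
\|P_k\|_p\le\exp\big(y^2+C\sigma^2+2C^2pr^2\sigma^2\big)\|P_{k-1}\|_p .
\]
Iterate from $\|P_2\|_p\le2$, and use $\|D_n\|_{2p}^2\le2\|P_n\|_p$ and $\sigma^2\le2(y^4+\nu^2)$.
\end{proof}

\subsubsection{Technical Lemma~\ref{lem:slit}}

\begin{proof}[Proof of Lemma~\ref{lem:slit}]
Assume $G\ne0$. Let $Y=\sqrt{2m/n_1}<1$, and let $\omega$ be the semicircle law on $[-Y,Y]$, with density $\frac{2}{\pi Y^2}\sqrt{Y^2-x^2}$. We use the classical formulas
\[
\int x^2\,d\omega(x)=\frac{Y^2}4,\qquad
\int\log|y-x|\,d\omega(x)=\frac{y^2}{Y^2}+\log\frac Y2-\frac12\quad(|y|\le Y).
\]
Define
\[
h(z)=m\int\log\Big|\frac{z-ix}{1+ixz}\Big|\,d\omega(x)=\frac m2\int\log\Big|\frac{z^2+x^2}{1+x^2z^2}\Big|\,d\omega(x).
\]
This function is continuous on the closed unit disc, zero on the unit circle, and harmonic off the slit $[-iY,iY]$. On the slit,
\[
h(iy)=\frac{n_1y^2}2-\phi(m)-\frac m2\int\log(1-x^2y^2)\,d\omega(x)\ge\frac{n_1y^2}2-\phi(m).
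\]
So $\log|G|-h$ is at most $\log B_m(G)$ on the slit, and at most $\log\mass(G)$ on the circle. It is subharmonic in between. By the maximum principle, $|G|\le e^h(\mass(G)+B_m(G))$ throughout the disc. Finally, for $|z|=\rho$ and $|x|\le Y$,
\[
\Big|\frac{z^2+x^2}{1+x^2z^2}\Big|\le\frac{\rho^2+x^2}{1+x^2\rho^2}\le\rho^2\exp\big(x^2(\rho^{-2}-\rho^2)\big).
\]
Integrating gives $h(z)\le m\log\rho+\frac{m^2}{4n_1}(\rho^{-2}-\rho^2)$.
\end{proof}

\subsubsection{Main theorem}

By Proposition~\ref{pro:basic}~iii), it suffices to treat $\delta=2t+1$. We assume $\eps\le1$, and take $\eta$ small in terms of $\eps$. Constants may now depend on $\eps$, and $C$ may change from line to line. A term $O(a)$ is then at most $\eps a\log(1/\eta)$. It is enough to prove the theorem with a fixed multiple of $\eps$ in place of $\eps$.

\begin{proof}[Proof of Theorem~\ref{thm:main}, lower bound]
If $a$ is bounded in terms of $\eps$, the claim follows from $\Gamma\ge1$. So let $a$ be large, and take
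\[
k=\lfloor a\rfloor,\qquad u=t+\lfloor(4-\eps)a\rfloor .
\]
Since $a=\eta t\ge1$, we have $u=t(1+O(\eta))$ and $1/t\le\eta$. For $j\le k$, Theorem~\ref{thm:John} gives
\[
\alpha_j=u-j-a+O(\eta a),\qquad\gamma_j=j\eta\,(1+O(\eta)).
\]
The tridiagonal matrix therefore has diagonal entries $j+a+O(\eta a)$, and off-diagonal entries $\sqrt{(j+1)a}\,(1+O(\eta))$. Testing it on the indicator vector of the last $\lceil\sqrt a\rceil$ indices gives
\[
\theta_{u,k}\ge4a-O(\sqrt a+\eta a)\ge u-t .
\]
So Proposition~\ref{pro:John} applies. By (\ref{eq:vol}) and $n/a=\eta^{-2}$,
\[
\log\frac{\binom{n-u}u}{V(n,t)}\ge(u-t)\log\frac nu-O(a),\qquad
\log\binom{n-1}k\le a\log\frac{en}a=2a\log\frac1\eta+a .
\]
Hence $\log\Gamma\ge(2-\eps)a\log(1/\eta)-O(a+\log n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, upper bound]
Since $\Gamma\le V(n,2t)\le n^{2t}$, we may assume that $t$ is large in terms of $\eps$. Let $f$ be $(2t+1)$-admissible, and let $F=\tau(fD)$.

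\emph{Step 1: imaginary points.} For $\eta\le1/8$ we have $V(n,2t)\le\binom{n+2t}{2t}\le(2/\eta)^{2t}$. Thus $L=\log(2V(n,2t))$ satisfies $L\le3t\log(1/\eta)$, and $L\le n$ for small $\eta$. Apply Lemma~\ref{lem:imag} with $p=1/(\eps r^2)$, and Proposition~\ref{pro:basic}~iv) with $q=2p$. Since $L/q\le\eps L(y^2+\nu^2)$, for $0<|y|+|\nu|\le r_0$ we get
\begin{equation}\label{eq:Fimag}
|F(iy,i\nu)|\le2\exp\Big(\frac{n_1y^2}2+Cn(y^4+\nu^2)\Big),\qquad n_1=n+2\eps L .
\end{equation}
Lemma~\ref{lem:slit} will be used with this value of $n_1$.

\emph{Step 2: parameters.} As $\rho\to1$ we have $\rho^{-2}-\rho^2\sim4\log(1/\rho)$. Fix $\rho\in(0,1)$, and then $c_1>0$, such that
\[
\rho^{-2}-\rho^2<(4+\eps)\log(1/\rho),\qquad\rho^{c_1}\le(1-\rho)/24 .
\]
Put $m_0=2t+(4+\eps)a+c_1$. For small $\eta$ and large $t$, the ratio $m_0/2t$ is as close to $1$ as we wish. So $m_0\le3t$, and because $m_0^2/4n=a(m_0/2t)^2$,
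\begin{equation}\label{eq:small}
\frac{\rho^{m_0-2t}}{1-\rho}\exp\Big(\frac{m_0^2}{4n}(\rho^{-2}-\rho^2)\Big)\le\frac1{24}.
\end{equation}
Put $\xi=1/\log(1/\eta)$ and $m_j=m_0-(4-\xi)j$. For small $\eta$ we have $\xi\le1$ and
\begin{equation}\label{eq:xi}
\rho^{\xi}e^{\eta/\rho^4}\le e^{-4\eta}.
\end{equation}

\emph{Step 3: interpolation in the second variable.} Write $F=H_0(z,\lambda^2)+\lambda H_1(z,\lambda^2)$, and give the variable $x=\lambda^2$ weight $4$. Then
\[
\mass(F)=\mass(H_0)+\mass(H_1),\qquad\low(F)\le\low(H_0)+\low(H_1).
\]
Let $H(z,x)$ be either $H_0$ or $H_1$. With $\pi_j(x)=\prod_{l=1}^j(x+l/n)$, Newton's interpolation formula reads
\[
H(z,x)=\sum_{j=0}^{t-1}G_j(z)\pi_j(x)+R(z,x)\pi_t(x),
\]
where $G_j$ is the divided difference of $H$ at the nodes $-1/n,\dots,-(j+1)/n$.

Let $h_{d,j}$ be the complete symmetric polynomial of degree $d$ in $1/n,\dots,j/n$, taken as zero for $d<0$. For $1\le j\le t$,
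\[
\sum_{d\ge0}2^dh_{d,j}=\prod_{l=1}^j(1-2l/n)^{-1}\le e^{4\eta j}.
\]
The monomial $x^b$ contributes $(-1)^{b-j}h_{b-j,j+1}$ to $G_j$, and $\sum_{d=0}^{b-t}(-1)^dh_{d,t}\,x^{b-t-d}$ to $R$. Summing over the monomials of $H$ gives
\begin{equation}\label{eq:mass}
\sum_{j<t}e^{-4\eta j}\mass(G_j)\le2e^{4\eta}\mass(H)\le3\mass(H),\qquad
\mass(R)\le e^{4\eta t}\mass(H).
\end{equation}

\emph{Step 4: the mass at low weights.} For $j\le t$, the polynomial $\pi_j$ has nonnegative coefficients, and $\pi_j(\rho^4)\le\rho^{4j}e^{\eta j/\rho^4}$. By (\ref{eq:xi}) and (\ref{eq:mass}), for large $t$,
\[
\low(R\pi_t)\le\mass(R)\,\rho^{-2t}\pi_t(\rho^4)\le\rho^{t}\mass(H)\le\tfrac18\mass(H).
\]
For each term $x^b$ of $\pi_j$, bound the coefficients of $G_j$ of degree at most $2t-4b$ by Cauchy's estimate. This gives
\[
\low(G_j\pi_j)\le\frac{\rho^{-2t}}{1-\rho}\,\pi_j(\rho^4)\max_{|z|=\rho}|G_j(z)| .
\]
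If $m_j>0$, put $B_j=B_{m_j}(G_j)$ and apply Lemma~\ref{lem:slit}, noting that $m_j^2/n_1\le m_0^2/n$. If $m_j\le0$, put $B_j=0$ and use the trivial bound $|G_j(z)|\le\rho^{m_j}\mass(G_j)$. In both cases (\ref{eq:small}) and (\ref{eq:xi}) give
\[
\low(G_j\pi_j)\le\tfrac1{24}e^{-4\eta j}\big(\mass(G_j)+B_j\big).
\]
Adding these bounds and using (\ref{eq:mass}),
\begin{equation}\label{eq:low}
\low(H)\le\tfrac14\mass(H)+\sum_{j<t}B_j .
\end{equation}

\emph{Step 5: the terms $B_j$.} Let $m_j>0$ and $y^2\le2m_j/n_1$. Then $y^2\le6\eta$ and $ny^4\le36a$. At the node $x=-l/n$, where $1\le l\le j+1\le t$, put $\nu=\sqrt{l/n}\le\sqrt\eta$. Then
\[
|H(iy,-l/n)|\le\sqrt n\,\max_\pm|F(iy,\pm i\nu)|,
\]
and (\ref{eq:Fimag}) applies because $\eta$ is small. The nodes have equal spacing $1/n$, so
\[
|G_j(iy)|\le\frac{(2n)^j}{j!}\cdot2\sqrt n\,\exp\Big(\frac{n_1y^2}2+C(a+j+1)\Big).
\]
The function $\phi$ is concave, with $\phi'(m)=\frac12\log(2n_1/m)$. Since $m_0\le3t$ and $\eta^{-\xi}=e$,
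\[
e^{\phi(m_j)-\phi(m_0)}\le\Big(\frac{m_0}{2n_1}\Big)^{(2-\xi/2)j}\le(4\eta^2)^j .
\]
As $n\eta^2=a$, the last two displays give
\begin{equation}\label{eq:B}
\sum_{j<t}B_j\le C\sqrt n\,e^{\phi(m_0)+Ca}\sum_{j\ge0}\frac{(Ca)^j}{j!}=\exp\big(\phi(m_0)+O(a+\log n)\big).
\end{equation}

\emph{Step 6: conclusion.} Add (\ref{eq:low}) for $H_0$ and $H_1$, and compare with $\low(F)\ge\frac12\mass(F)$ from (\ref{eq:half}). With (\ref{eq:B}), this bounds $\mass(F)$, and so
\[
\log\Lambda(n,2t+1)\le\phi(m_0)+O(a+\log n).
\]
By concavity, $\phi(m_0)\le\phi(2t)+\frac12(m_0-2t)\log(n_1/t)$. Here $n_1\le3n$, and
\[
\phi(2t)=t\log\frac e\eta+t\log\frac{n_1}n\le t\log\frac e\eta+6\eps a\log\frac1\eta .
\]
Subtracting (\ref{eq:vol}), we obtain $\log\Gamma\le(2+7\eps)a\log(1/\eta)+O(a+\log n)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:thr}]
Along any subsequence on which $a$ is bounded, Theorem~\ref{thm:main} gives $\log\Gamma=O(\log n)$. If $a\to\infty$, then $a\log(n/t)/\log n\to\infty$, as one sees by treating $t\le n^{3/4}$ and $t>n^{3/4}$ separately. The factors $n^{\pm C}$ are then negligible, and $\eps$ is arbitrary.
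\end{proof}

\subsubsection{Fixed distance}

We need a crude hypercontractive inequality; see~\cite{JPPP,RX} for inequalities of this type. For $p\ge2$,
\begin{equation}\label{eq:hyp}
\|X\|_p^2\le\sum_wp^{\ell(w)}|X(w)|^2 .
\end{equation}
To prove it, write $X\in\mathbb C\Sym_k$ as $X_0+\sum_{j=1}^{k-1}X_js_{k-1}\cdots s_{k-j}$ with $X_j\in\mathbb C\Sym_{k-1}$. Lengths add in these products, and $X_0=E_{k-1}X$. The triangle and Cauchy--Schwarz inequalities give $(p-1)\|X-X_0\|_p^2\le\sum_{j\ge1}p^j\|X_j\|_p^2$. Now (\ref{eq:hyp}) follows from Theorem~\ref{thm:RX}, by induction on $k$.

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Let $f$ be $(2t+1)$-admissible. Below $k$ is fixed, and all estimates are uniform in $f$. By (\ref{eq:hyp}) and Proposition~\ref{pro:basic}~iv) with $q=\log n$, every $X$ supported on lengths at most $k$ satisfies
\begin{equation}\label{eq:test}
|\tau(fX)|=O\big((\log n)^{k/2}\|X\|_2\big).
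\end{equation}
Let $N_k$ be the sum of all permutations of length $k$, and let $F_k=\tau(fN_k)=\sum_{\ell(w)=k}f(w)$. By (\ref{eq:test}), $F_k=O((n\log n)^{k/2})$. For $k>2t$, the sign condition and $\sum_wf(w)\ge0$ give the better bound $|F_k|\le\sum_{j\le2t}F_j=O((n\log n)^t)$.

\emph{Hermite polynomials.} Let $\des(w)=\#\{j:\ell(s_jw)<\ell(w)\}$, which is at most $\ell(w)$. Then
\[
N_1N_k=\sum_{\ell(w)=k+1}\des(w)\,w+\sum_{\ell(w)=k-1}(n-1-\des(w))\,w .
\]
Among the at most $\binom{n-1+k}{k+1}$ permutations of length $k+1$, there are $\binom{n-k-1}{k+1}$ products of commuting generators, and these have $\des(w)=k+1$. Only $O(n^k)$ others remain. So the elements $U_k=k!\,n^{-k/2}N_k$ satisfy
\[
\|U_1U_k-U_{k+1}-kU_{k-1}\|_2=O(n^{-1/2}).
\]
The monic Hermite polynomials satisfy $x\He_k=\He_{k+1}+k\He_{k-1}$. By induction, using $\|U_1X\|_2\le\|U_1\|_4\|X\|_4$ and (\ref{eq:hyp}), we get $\|U_k-\He_k(U_1)\|_2=O(n^{-1/2})$. Then (\ref{eq:test}) gives
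\begin{equation}\label{eq:herm}
\tau(f\,\He_k(U_1))=k!\,n^{-k/2}F_k+o(1),
\end{equation}
and the right side is $o(1)$ for each fixed $k>2t$.

\emph{A nonnegative test polynomial.} Fix $0<\eps<1$, and let $\gamma$ be the standard Gaussian measure. On real polynomials $Q$ of degree at most $2t$, define
\[
\Phi(Q)=\int Q\,d\gamma-(1-\eps)\,t!\,[x^{2t}]Q,
\]
where $[x^{2t}]Q$ is the coefficient of $x^{2t}$. We claim that $\Phi(Q)=\int Qg\,d\gamma$ for some polynomial $g$ that is nonnegative on $\mathbb R$.

Functionals of the latter form make up a convex cone in a finite-dimensional space. If $\Phi$ lies outside it, there is $Q\ne0$ with $\Phi(Q)\le0\le\int QP^2d\gamma$ for all real polynomials $P$. Polynomials are dense in $L^2(|Q|\,d\gamma)$, so $Q\ge0$. Hence $Q$ is a sum of two squares of polynomials of degree at most $t$. Since $\int\He_t^2\,d\gamma=t!$, expanding these in Hermite polynomials gives $\int Q\,d\gamma\ge t!\,[x^{2t}]Q$. Thus $\Phi(Q)\ge\eps\int Q\,d\gamma>0$, a contradiction. This proves the claim.

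\emph{Conclusion.} The polynomial $g$ does not depend on $n$. Its finite Hermite expansion has the form
\[
g=1-(1-\eps)\frac{t!}{(2t)!}\He_{2t}+\sum_{k>2t}g_k\He_k .
\]
Both $f$ and $g(U_1)$ are positive semidefinite, so (\ref{eq:herm}) gives
\[
0\le\tau(f\,g(U_1))=1-(1-\eps)\,t!\,n^{-t}F_{2t}+o(1).
\]
As $\eps$ is arbitrary, $\sum_wf(w)\le\sum_{k\le2t}F_k\le(1+o(1))\,n^t/t!$. With (\ref{eq:vol}) and $\Gamma\ge1$, this proves $\Gamma(n,2t+1)\to1$.

Proposition~\ref{pro:basic}~iii) now gives $\Gamma(n,2t+2)\le2+o(1)$. For the reverse inequality we use the double ball of~\cite{BE}. Let $T$ be the union of the balls of radius $t$ about $\id$ and $s_1$, which has diameter at most $2t+1$. The distances from any point to the two centers differ by exactly one, so $\#T\ge2V(n,t)-2V(n,t-1)=(2-o(1))V(n,t)$. Apply Proposition~\ref{pro:basic}~ii) with $K=J$.
\end{proof}

\end{document}
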